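# Quantum superresolution with few rounds of feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of photons needed to locate $k$ incoherent point sources depends on how often the optics may be reconfigured. To reach Wasserstein error $\varepsilon$, a camera with a Gaussian point-spread function needs $\varepsilon^{-(4k-2)}$ photons, while the benchmark for unrestricted quantum measurements is $\varepsilon^{-2k}$. We prove that almost all of this gap is due to feedback. The optimal exponent for a fixed receiver that measures photons individually is $4k-\Theta(\sqrt k\log k)$. With $m$ rounds it is $2k/(1-2^{-m})-O(k^{2/3})$, and $\Theta(\log k)$ rounds are necessary and sufficient to reach the benchmark. The adaptive receiver uses a reweighting scheme developed for linear bandits with vanishing noise.

## 1. Introduction

**Background.** Tsang, Nair and Lu (2016) showed that sorting light into spatial modes before detection resolves two close sources far better than a camera does. The gain comes from output ports that are almost dark, and hence almost free of shot noise. It has been quantified through Fisher information for unequal pairs (Řeháček et al., 2017) and for the moments of a small object (Tsang, 2017, 2019; Zhou and Jiang, 2019). Wang et al. (2025) treat several small objects with known centres. Tsang (2018) gives minimax bounds for the separation of two equal sources with known centroid.

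To make a port dark, one must already know roughly where the sources are. The usual remedy is feedback, either in two stages (Grace et al., 2020) or through repeated updates (Lee et al., 2023; Choi et al., 2026). Lvovsky et al. (2026) review this area. Feedback can also be avoided, by measuring photons jointly (de Almeida et al., 2021) or by using fixed optics that put zeros into the point-spread function (Paúr et al., 2018).

This leaves a basic question. How much can the best fixed optics achieve, and what is each reconfiguration worth? We know of no lower bound for this problem that separates all fixed receivers, or all receivers with a given number of stages, from unrestricted ones.

**Our model and main result.** The scene is a probability measure with at most $k$ atoms, whose positions and weights are unknown and need not be separated. An $m$-round receiver performs an arbitrary quantum measurement on each photon, and may use past outcomes to change its measurements $m-1$ times. Write the number of photons it needs for error $\varepsilon$ as $\varepsilon^{-\kappa_m(k)}$.

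There are two reference values. A camera with a Gaussian point-spread function samples a Gaussian mixture, so its exponent is $4k-2$ (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). For unrestricted measurements, the Fisher information calculations above point to $2k$. We verify that value along the way and use it as a benchmark. Our contribution concerns the range between the two.

**Theorem 1 (main result, informal version).** *Let $k\ge2$. In any dimension and for any smooth point-spread function:*

1. *Fixed receivers have $\kappa_1(k)=4k-\Theta(\sqrt k\log k)$, and always $\kappa_1(k)\ge 2k+1$.*
2. *Uniformly in $m$,*
$$\kappa_m(k)=\frac{2k}{1-2^{-m}}-O(k^{2/3}).$$
3. *The least $m$ with $\kappa_m(k)=2k$ lies between $\frac12\log_2k-O(\log\log 4k)$ and $\lceil\log_2k\rceil+1$.*

To leading order, one, two and three rounds therefore give the exponents $4k$, $8k/3$ and $16k/7$. The lower bounds cover every phase mask, interferometer and mode sorter. Precise statements are in Sections 4–6.

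**Technical challenges.** Our starting point is the algorithm of Lumbreras and Tomamichel (2024) for linear bandits whose noise vanishes at the unknown optimum. It probes symmetrically along eigenvectors and uses its current confidence region to bound the unknown variance. The inverse of that bound is its least squares weight, so each estimate reduces the noise in the next. Weighting by a known variance appears earlier in Kirschner and Krause (2018).

In imaging, a mode acts as a polynomial, and its shot noise vanishes when the polynomial vanishes on the sources. Applied to the moment matrix of the scene, the bandit scheme lowers a noise floor $\eta$ to $\sqrt{\eta/N}$ with each batch of $N$ photons. We then need a stability estimate that turns this floor into a Wasserstein error, even when sources collide. Related multistage ideas are used for state tomography by Chen et al. (2023) and Flammia and O'Donnell (2024), with a number of rounds that grows with the precision. Exponents involving $2^{-m}$ are familiar from batched bandits (Perchet et al., 2016).

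The main difficulty is to show that this recursion is essentially optimal. A fixed receiver can guess the source positions and place zeros of high order there. Its rare successes are informative enough to beat the camera. We counter this with randomly placed *guard* sources: a polynomial needs about $p^2$ zeros to darken $p$ guards with useful probability. For $m$ rounds we use $m$ layers of guards, each hiding the fainter ones. Their brightnesses follow almost the same recursion as the algorithm's noise floor.

## 2. Notation and model

Let $K=[0,1]^d$ be the field of view, and let $\mathcal P_k$ be the probability measures on $K$ with at most $k$ atoms. The point-spread function is a known unit vector $\psi\in L^2(\mathbb R^d)$ with all derivatives in $L^2$. Gaussian and band-limited functions qualify. With $\psi_x=\psi(\cdot-x)$, the photons from a scene $\mu\in\mathcal P_k$ are independent copies of
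$$\rho_\mu=\int|\psi_x\rangle\langle\psi_x|\,d\mu(x).$$
This is the standard model for weak incoherent light.

An *$m$-round receiver* divides $n$ photons into $m$ batches. Before each batch it chooses one measurement (POVM, with standard Borel outcome space) for each photon in the batch. The choice may depend on private randomness and on earlier batches. A *fixed* receiver has $m=1$.

Let $n_m(k,\varepsilon)$ be the least $n$ for which some $m$-round receiver outputs $\hat\mu$ with $\mathbb E\,W_1(\hat\mu,\mu)\le\varepsilon$ for all $\mu\in\mathcal P_k$. Here $W_1$ is the Wasserstein distance. Define
$$\kappa_m(k)=\limsup_{\varepsilon\to0}\frac{\log n_m(k,\varepsilon)}{\log(1/\varepsilon)}.$$
Our lower bounds also hold for the limit inferior.

The symbol $\lesssim$ hides constants depending only on $k,m,d,\psi$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend at most on $d$. We write $\|F\|_{C^j}$ for the largest modulus on $K$ of a partial derivative of order at most $j$. For a vector $a$, we write $|a|$ for its Euclidean norm and $\|a\|_S^2=a^{\mathsf T}Sa$. The matrix $M+\eta I$ is abbreviated to $M+\eta$.

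The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For probability measures, $\mathrm{TV}\le H$, and $H^2$ is subadditive over products.

**Lemma 2.** *For every $J$ there are a smooth nowhere vanishing function $G$ on $K$, a smooth diffeomorphism $y:K\to K$, and a linear contraction $A:L^2(\mathbb R^d)\to\mathbb C^r$, with $r=\binom{J+d}{d}$, such that*
$$A\psi_x=G(x)\,\big(y(x)^\alpha\big)_{|\alpha|\le J}\qquad(x\in K).$$

Let $\tilde\mu$ be the image of $|G|^2\mu$ under $y$. It has at most $k$ atoms and mass at most one. The *moment matrix* $M_\mu=A\rho_\mu A^*$ is real and satisfies $0\le M_\mu\le I$. We identify $a\in\mathbb R^r$ with the polynomial having these coefficients, so that
$$a^{\mathsf T}M_\mu b=\int ab\,d\tilde\mu .$$
If $\sum_ia_ia_i^{\mathsf T}\le I$, then the operators $A^*a_ia_i^{\mathsf T}A$, together with a loss outcome, form a POVM. This is a lossy mode sorter whose port $i$ clicks with probability $\int a_i^2\,d\tilde\mu$.

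## 3. Weighted least squares estimator and confidence region

In this section and the next, $J=k$ and $M=M_\mu$. Call a real matrix $\hat M\ge0$ *$\Gamma$-accurate at floor $\eta$*, where $\Gamma\ge1$, if
$$\Gamma^{-1}(M+\eta)\le\hat M+\eta\le\Gamma(M+\eta).$$

Given the spectral decomposition $\hat M=\sum_i\lambda_iv_iv_i^{\mathsf T}$, use the ports
$$a^\pm_{ij}=\frac{v_i\pm v_j}{2\sqrt r},\qquad 1\le i,j\le r. \tag{1}$$
Their outer products sum to $I$. For a fixed basis, such pairs of modes were introduced by Tsang (2017). Measure $N$ photons, let $N^\pm_{ij}$ be the counts, and put $Y_{ij}=r(N_{ij}^+-N_{ij}^-)/N$. The estimator is
$$\hat\mu\in\arg\min_{\nu\in\mathcal P_k}\sum_{i,j}\omega_{ij}\big(Y_{ij}-v_i^{\mathsf T}M_\nu v_j\big)^2,\qquad \omega_{ij}=\frac1{\lambda_i+\lambda_j+2\eta}. \tag{2}$$

**Lemma 3.** *Let $1/N\le\eta\le1$, and let $\hat M$ be $\Gamma$-accurate at floor $\eta$. There is a random variable $\beta\ge1$, with $\mathbb E\beta^q\le C_{q,r}\Gamma^{2q}$ for every integer $q\ge1$, such that for all $a,b\in\mathbb R^r$,*
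$$|a^{\mathsf T}(M_{\hat\mu}-M)b|\le\sigma\big(|a|\,\|b\|_{M+\eta}+|b|\,\|a\|_{M+\eta}\big), \tag{3}$$
*where $\sigma=\sqrt{\beta/N}$. Moreover, $M_{\hat\mu}$ is $9\beta$-accurate at floor $\sqrt{\eta/N}$.*

## 4. Algorithm for imaging with vanishing noise: NullLS

The last conclusion of Lemma 3 supplies the hypothesis for the next round.

> **Algorithm NullLS**
>
> Set $N=\lfloor n/m\rfloor$ and $\eta_0=1$. Choose any $\hat\mu_0\in\mathcal P_k$.
>
> For $t=1,\dots,m$:
> 1. Build the ports (1) from $\hat M=M_{\hat\mu_{t-1}}$ and measure $N$ photons.
> 2. Compute $\hat\mu_t$ from (2) with $\eta=\eta_{t-1}$.
> 3. Set $\eta_t=\sqrt{\eta_{t-1}/N}$, so that $\eta_t=N^{-(1-2^{-t})}$.
>
> Output $\hat\mu_m$.

The precision in the dark directions, $\Lambda_t=\eta_t^{-2}$, obeys $\Lambda_t=N\sqrt{\Lambda_{t-1}}$. This corresponds to the weight $\sqrt{\lambda_{\max}}$ of Lumbreras and Tomamichel, refreshed once every $N$ samples.

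**Theorem 4.** *If $\mu,\hat\mu\in\mathcal P_k$ satisfy (3) for some $\sigma>0$ and $0<\eta\le1$, then*
$$W_1(\mu,\hat\mu)\lesssim\sigma^{1/k}+(\sigma\sqrt\eta)^{1/(2k-1)}.$$

*Proof sketch.* On the two supports, a smoothed test function agrees with a sum of products of polynomials of degree at most $k$. In the terms with large coefficients, one factor vanishes on the estimated scene and the other is small on the true scene. These are the terms for which (3) is strongest. See Appendix C.

**Theorem 5.** *For $n\ge m$ and every $\mu\in\mathcal P_k$, NullLS satisfies*
$$\mathbb E\,W_1(\hat\mu_m,\mu)\lesssim n^{-1/(2k)}+n^{-(1-2^{-m})/(2k-1)}.$$
*Hence $\kappa_m(k)\le\max\{2k,\ (2k-1)/(1-2^{-m})\}$.*

## 5. Guard sources and lower bounds

All hard scenes lie on the first coordinate axis, which we identify with $[0,1]$. A *guard layer at scale $L$* is the random measure $\gamma=\frac1p\sum_{i=1}^p\delta_{\xi_i}$, where the $\xi_i$ are independent and uniform on $[\frac{2i-2}{2p}L,\frac{2i-1}{2p}L]$.

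For a nonzero complex polynomial $q$, let $\|q\|_{[0,L]}$ be its maximum modulus on $[0,L]$. Let $z(q,L)$ count its roots of modulus at most $2L$, with multiplicity.

**Lemma 6.** *Let $\deg q\le J$ and $0<L\le1$. With constants depending only on $J$ and $p$:*

*(a) $\|q\|_{[0,L]}\lesssim L^{z(q,L)}\|q\|_{[0,1]}$.*

*(b) For $x\in[0,L]$ we have $|q(x)|\gtrsim\|q\|_{[0,L]}\prod_\zeta(|x-\zeta|/L)$, the product running over the roots with $|\zeta|\le2L$.*

*(c) If $2z(q,L)<p^2$, then $\mathbb E\big[(\int|q|^2d\gamma)^{-1}\big]\lesssim\|q\|_{[0,L]}^{-2}$.*

Thus a mode with many nearby zeros collects little light, while a mode with few cannot escape the shot noise of the guards.

**Theorem 7.** *Every measurement of $\rho_\mu^{\otimes n}$, even a joint one, has worst-case error $\gtrsim n^{-1/(2k)}$, so $\kappa_m(k)\ge2k$. Moreover, for every integer $p\ge2\sqrt k$ with $mp<k$,*
$$\kappa_m(k)\ \ge\ \frac{2(k-mp)-1}{1-2^{-m}(1-4k/p^2)^m}. \tag{4}$$

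*Proof sketch.* For (4), spend $mp$ sources on $m$ guard layers of decreasing brightness. The other sources form one of two clusters with matching moments. Before round $t$, the receiver knows almost nothing about layer $t$. That layer's noise then hides all fainter layers and the choice of cluster. See Appendix D.

## 6. Analysis of fixed receivers

For one round we also find the order of the second term.

**Theorem 8.** *There is $c_d>0$ such that, for every $k\ge2$,*
$$\max\big\{2k+1,\ 4k-4\lceil3\sqrt k\rceil\lceil\log_2k\rceil-6\big\}\ \le\ \kappa_1(k)\ \le\ 4k-c_d\sqrt k\log k.$$

*Proof sketch.* For the main lower bound, surround a cluster of width $s$ with guard layers at scales $s^{1/2},s^{1/4},\dots$. About $\log k$ layers of $\sqrt k$ guards suffice.

For the upper bound, use modes with randomly placed zeros of high order. If many sources lie outside the cluster, then the cluster is small in number and easier to resolve. Otherwise some scale is poorly guarded, and guessing the positions of its guards pays off. See Appendix E.

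**Proof of Theorem 1.** Part 1 is Theorem 8. The upper bounds in parts 2 and 3 follow from Theorem 5, whose maximum equals $2k$ once $2^m\ge2k$.

For the lower bound in part 2, we may assume that $k$ is large. If $2^m>\sqrt k$, then $2k/(1-2^{-m})\le2k+4\sqrt k$, and $\kappa_m(k)\ge2k$ suffices. Otherwise take $p=\lceil2k^{2/3}2^{-m/3}\rceil\ge2\sqrt k$. Then $mp=O(k^{2/3})<k$. By Bernoulli's inequality, (4) is at least
$$\frac{2k}{1-2^{-m}}-\frac{32k^2m2^{-m}}{p^2}-4mp-2=\frac{2k}{1-2^{-m}}-O(k^{2/3}).$$

For part 3, suppose that $9m^{3/2}2^m<\sqrt k$, and take $p=\lceil\sqrt{8km}\rceil\le4\sqrt{km}$. Then $2mp+1<k2^{-m}$, and the denominator in (4) is at most $1-2^{-m-1}$. Hence $\kappa_m(k)>2k$. ∎

## 7. Open problems

- The number of rounds needed for exponent $2k$ is determined only up to a factor of about two. What is its leading constant?
- Is the correction $k^{2/3}$ of the right order for each fixed $m\ge2$?
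- Our bounds match as $k$ grows, but most exact values for small $k$ remain unknown. For instance, we obtain $5\le\kappa_1(2)\le6$ and $\kappa_2(2)=4$.
- We assume ideal detectors and do not track how prefactors depend on $k$. How many rounds remain useful in the presence of dark counts or crosstalk?

## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 2

The Fourier transform of $\psi_x$ is $e^{-i\omega\cdot x}\hat\psi(\omega)$. Choose $c>0$ so that $E=\{|\hat\psi|\ge c\}$ has positive, necessarily finite, measure. Translation is continuous in $L^1$. So for some $h\in(0,1/4]$, the set $\bigcap_{j\in\{-J,\dots,J\}^d}(E-hj)$ has positive measure. Let $B$ be a subset of it with positive measure and diameter at most $1/(2d)$.

For each such $j$, the functional $\phi\mapsto\int_{B+hj}\hat\phi/\hat\psi$ is bounded on $L^2$. It sends $\psi_x$ to $g(x)e^{-ihj\cdot x}$, where $g(x)=\int_Be^{-i\omega\cdot x}d\omega$. For $x\in K$, the phase of this integrand varies by at most $1/2$, so $g(x)\ne0$.

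By linearity, for each $|\alpha|\le J$ some bounded functional sends $\psi_x$ to
$$g(x)\prod_{i=1}^d\frac{\sin^{\alpha_i}(hx_i)\cos^{J-\alpha_i}(hx_i)}{\tan^{\alpha_i}h}.$$
Take these functionals as the coordinates of $A$, multiplied by a constant $c'>0$ small enough that $\|A\|\le1$. The claim holds with $y_i=\tan(hx_i)/\tan h$ and $G=c'g\prod_i\cos^J(hx_i)$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 3

Write $M_{ij}=v_i^{\mathsf T}Mv_j$. Port $a^\pm_{ij}$ clicks with probability $(M_{ii}+M_{jj}\pm2M_{ij})/(4r)$, so $\mathbb EY_{ij}=M_{ij}$. The difference $N^+_{ij}-N^-_{ij}$ is a sum of $N$ independent variables in $\{0,\pm1\}$. Each has second moment $(M_{ii}+M_{jj})/(2r)\le\Gamma/\omega_{ij}$.

A sum of independent centred variables bounded by $2$, with total variance $V$, has $2q$-th moment at most $C_q(V^q+V)$ by Rosenthal's inequality. Since $N/\omega_{ij}\ge1$, the variable
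$$X=N\sum_{i,j}\omega_{ij}(Y_{ij}-M_{ij})^2$$
satisfies $\mathbb EX^q\le C_{q,r}\Gamma^q$. Put $\beta=1+4\Gamma X$, which has the stated moments.

Let $\Delta=M_{\hat\mu}-M$. Since $\mu$ is feasible in (2), the triangle inequality gives $\sum\omega_{ij}(v_i^{\mathsf T}\Delta v_j)^2\le4X/N$. Cauchy–Schwarz in the basis $(v_i)$ now yields
$$(a^{\mathsf T}\Delta b)^2\le\frac{4X}N\Big(|a|^2\|b\|^2_{\hat M+\eta}+|b|^2\|a\|^2_{\hat M+\eta}\Big).$$
Together with $\hat M+\eta\le\Gamma(M+\eta)$, this proves (3).

Let $\eta'=\sqrt{\eta/N}\ge1/N$. For a unit vector $a$, put $x=a^{\mathsf T}Ma$ and $\hat x=a^{\mathsf T}M_{\hat\mu}a$. By (3),
$$|\hat x-x|\le2\sqrt{\beta x/N}+2\sqrt\beta\,\eta'\le x/2+4\beta\eta'.$$
Therefore $\hat x+\eta'\le\frac32x+5\beta\eta'$ and $x+\eta'\le2\hat x+9\beta\eta'$. This is the last claim. ∎

## Appendix C. Proofs of Section 4

We need two standard tools. The second is a form of Kergin (1980) interpolation.

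**Lemma 9.** *For $\mu,\nu\in\mathcal P_k$ and $0<s\le1$, there is a smooth $F$ with $\|F\|_{C^j}\lesssim s^{1-j}$ for $1\le j\le2k$, and*
$$W_1(\mu,\nu)\le2s+\int F\,d(\tilde\mu-\tilde\nu).$$

*Proof.* By Kantorovich duality, $W_1(\mu,\nu)=\int f\,d(\mu-\nu)$ for a 1-Lipschitz $f$ on $\mathbb R^d$ with $f(0)=0$. Its mollification $f_s$ at radius $s$ satisfies $|f_s-f|\le s$ and the stated derivative bounds. Take $F=(f_s/|G|^2)\circ y^{-1}$. ∎

**Lemma 10.** *Let $z_1,\dots,z_e\in K$. For $\iota\in\{1,\dots,d\}^j$, put $P_\iota(y)=\prod_{i\le j}(y-z_i)_{\iota_i}$ and $|\iota|=j$. Every smooth $F$ can be written on $K$ as*
$$F=\sum_{|\iota|<e}c_\iota P_\iota+\sum_{|\iota|=e}F_\iota P_\iota,$$
*with constants $|c_\iota|\le\|F\|_{C^{|\iota|}}$ and functions satisfying $\|F_\iota\|_{C^j}\le\|F\|_{C^{e+j}}$. The first sum agrees with $F$ at every $z_i$.*

*Proof.* We have $F(y)=F(z_1)+\sum_i(y-z_1)_iF_i(y)$, where $F_i(y)=\int_0^1\partial_iF(z_1+t(y-z_1))\,dt$ and $\|F_i\|_{C^j}\le\|F\|_{C^{j+1}}$. Expand each $F_i$ at $z_2$, and continue. Every $P_\iota$ with $|\iota|=e$ vanishes at all the points. ∎

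### C.1 Proof of Theorem 4

Write $\nu=\hat\mu$ and $\Delta=M_\nu-M$. Let $s=\max\{\sigma^{1/k},(\sigma\sqrt\eta)^{1/(2k-1)}\}$. The claim is trivial if $s>1$. Otherwise take $F$ from Lemma 9.

Apply Lemma 10 at the atoms of $\tilde\nu$, repeated if necessary to make $k$ points. This gives $F=q+\sum_{|\iota|=k}F_\iota P_\iota$, with $\deg q<k$ and $|q|\lesssim s^{1-k}$.

Next apply it to each $F_\iota$ at the atoms of $\tilde\mu$. This gives polynomials $R_\iota$ of degree less than $k$ that agree with $F_\iota$ there, with
$$|R_\iota|\lesssim\|F\|_{C^{2k-1}}\lesssim s^{2-2k},\qquad\|R_\iota\|_M\le\|F\|_{C^k}\lesssim s^{1-k}.$$
Each $P_\iota$ vanishes on the support of $\tilde\nu$. Hence $F=q\cdot1+\sum P_\iota R_\iota$ on both supports.

For $P=P_\iota$ we have $P^{\mathsf T}M_\nu P=0$, so (3) gives
$$\|P\|_{M+\eta}^2=|P^{\mathsf T}\Delta P|+\eta|P|^2\le2\sigma|P|\,\|P\|_{M+\eta}+\eta|P|^2.$$
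Thus $\|P\|_{M+\eta}\lesssim\sigma+\sqrt\eta$. Applying (3) to the pairs $(q,1)$ and $(P_\iota,R_\iota)$, we obtain
$$\Big|\int F\,d(\tilde\mu-\tilde\nu)\Big|\lesssim\sigma s^{1-k}+\sigma(\sigma+\sqrt\eta)s^{2-2k}\le3s.$$
Lemma 9 finishes the proof. ∎

### C.2 Proof of Theorem 5

All moment matrices lie between $0$ and $I$, so $M_{\hat\mu_0}$ is 2-accurate at floor $1$. Apply Lemma 3 in round $t$, conditionally on the past, and call the resulting variable $\beta_t$. Then $\mathbb E\beta_1^q\le C_{q,r}2^{2q}$ and $\mathbb E\beta_t^q\le C_{q,r}\mathbb E(9\beta_{t-1})^{2q}$. Induction gives $\mathbb E\beta_m\lesssim1$.

Theorem 4, with $\sigma=\sqrt{\beta_m/N}$ and $\eta=\eta_{m-1}$, gives
$$W_1(\hat\mu_m,\mu)\lesssim\beta_m\big(N^{-1/(2k)}+\eta_m^{1/(2k-1)}\big).$$
Take expectations. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Lemma 6

Call a root $\zeta$ *near* if $|\zeta|\le2L$. For near roots and $x\in[0,L]$ we have $|x-\zeta|\le3L$.

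(a) Some $x_1\in[0,1]$ is at distance at least $1/(2J+2)$ from every root. Then $|x_1-\zeta|\gtrsim1+|\zeta|$. For $x\in[0,L]$, the ratio $|x-\zeta|/|x_1-\zeta|$ is therefore $\lesssim L$ for near roots and $\lesssim1$ for the others. Multiply these ratios.

(b) Let $x'$ maximise $|q|$ on $[0,L]$. Then $|x'-\zeta|\le3L$ for near roots, and $|x'-\zeta|\le2|x-\zeta|$ for the others. Multiply these inequalities.

(c) Rescale so that $L=1$ and $\|q\|_{[0,1]}=1$. Let $\mathcal R_i$ be the multiset of roots at distance less than $1/(4p)$ from the $i$-th interval, and let $n_i$ be its size. These multisets are disjoint and consist of near roots. By (b),
$$|q(\xi_i)|\gtrsim\prod_{\zeta\in\mathcal R_i}|\xi_i-\zeta|.$$
If some $n_i$ is zero, the claim follows.

Otherwise put $\vartheta=(\sum_i1/n_i)^{-1}$. The inequality between harmonic and arithmetic means gives $2\vartheta\le2z(q,L)/p^2\le1-p^{-2}$. The numbers $\vartheta/n_i$ sum to one, so
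$$\Big(\int|q|^2d\gamma\Big)^{-1}\le p\prod_i|q(\xi_i)|^{-2\vartheta/n_i}\lesssim\prod_i\operatorname{dist}(\xi_i,\mathcal R_i)^{-2\vartheta}.$$
The factors are independent. Each has bounded expectation because $2\vartheta\le1-p^{-2}$. ∎

### D.2 Preliminaries for the lower bounds

**Two-point bound.** Suppose the transcripts of a receiver under $\mu_+$ and $\mu_-$ are within total variation $1/2$. By the triangle inequality, its expected error is then at least $W_1(\mu_+,\mu_-)/4$ on one of the two scenes.

**Rank-one measurements.** Let $P_\lambda$ be the outcome law of a POVM on $\rho_\lambda$. Hellinger distance increases under refinement of outcomes, and is the increasing limit of its values on a generating sequence of finite partitions. Every finite POVM has a countable rank-one refinement. So, by monotone convergence, it suffices to bound expected squared Hellinger distances when
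$$P_\lambda(o)=\int|\langle a_o,\psi_x\rangle|^2d\lambda(x),\qquad\sum_o|a_o\rangle\langle a_o|=I.$$

**Polynomial modes.** Let $\phi(x)$ be the Taylor polynomial of degree $J$ of $x\mapsto\psi_x$ at $0$. Put $q_o(x)=\langle a_o,\phi(x)\rangle$ and $P'_\lambda(o)=\int|q_o|^2d\lambda$. For a probability measure $\lambda$ on $[0,L]$,
$$\sum_o\|q_o\|^2_{[0,1]}\lesssim1,\qquad H^2(P_\lambda,P'_\lambda)\le\int\|\psi_x-\phi(x)\|^2d\lambda\lesssim L^{2J+2}. \tag{5}$$
The first bound applies $\sum_o|a_o\rangle\langle a_o|=I$ to the coefficients of $\phi$. The second also uses the reverse triangle inequality in $L^2(\lambda)$. Outcomes with $q_o=0$ contribute nothing to $P'_\lambda$.

**Matching clusters.** Moment matching is the usual source of lower bounds for mixtures (Wu and Yang, 2020). Let $\pi_+^s$ put mass $2^{2-2\ell}\binom{2\ell-1}{j}$ at $js/(2\ell-1)$ for even $j\in\{0,\dots,2\ell-1\}$. Define $\pi^s_-$ in the same way with odd $j$.

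Each is a probability measure with $\ell$ atoms, and $W_1(\pi^s_+,\pi^s_-)\ge s/(2\ell-1)$. Their difference is a finite difference of order $2\ell-1$, so their moments agree through order $2\ell-2$. For $s\le L$ and $\deg q\le J$, expanding $|q|^2$ in powers of $x/L$ gives
$$\Big|\int|q|^2d(\pi^s_+-\pi^s_-)\Big|\lesssim(s/L)^{2\ell-1}\|q\|^2_{[0,L]}. \tag{6}$$

If $z(q,L)<\ell$, then some atom of $\pi_+^s$ is at distance at least $s/(2\ell-1)$ from all near roots. In that case Lemma 6(b) gives
$$\int|q|^2d\pi_+^s\gtrsim(s/L)^{2z(q,L)}\|q\|^2_{[0,L]}. \tag{7}$$

### D.3 Proof of Theorem 7

**Joint measurements.** We use a purification argument in the spirit of Tsang (2019). Take $\ell=k$. The function $x\mapsto\psi_x$ defines a purification $\Psi_\pm\in L^2(\pi_\pm^s)\otimes L^2(\mathbb R^d)$ of $\rho_{\pi_\pm^s}$.

Since the moments agree, the identity on polynomials of degree less than $k$ is a unitary $U:L^2(\pi^s_+)\to L^2(\pi^s_-)$. It preserves the Taylor polynomial of degree $k-1$ of $\psi_x$. Hence $\|(U\otimes I)\Psi_+-\Psi_-\|\lesssim s^k$, and the $n$-photon states have trace distance $\lesssim\sqrt n\,s^k$. Take $s$ to be a small multiple of $n^{-1/(2k)}$.

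**The scenes for $m$ rounds.** Put $\ell=k-mp$, $b=4k/p^2\le1$ and $\theta=(1-b)/2$. Let $\delta=c/n$ for a small constant $c$. For $1\le t\le m+1$, define
$$w_t=\delta^{(1-\theta^{t-1})/(1+b)}.$$
This sequence is nonincreasing, with $w_1=1$, $w_2=\sqrt\delta$ and $w_{t+1}^2=\delta w_t^{1-b}$. Set
$$\tau=w_{m+1}^{1/(2\ell-1)},\qquad L=\tau^b,\qquad s=L\tau=\delta^{(1-\theta^m)/(2\ell-1)},\qquad J=\lceil p^2/2\rceil-1.$$
Then $2J<p^2$ and $L^{2J+2}\le\tau^{4k}\le w_{m+1}^2\le\delta$.

Draw independent guard layers $\gamma_1,\dots,\gamma_m$ at scale $L$. With $B_t=\frac1{2m}\sum_{j\le t}w_j\le\frac12$, define
$$\mu_\pm=(1-B_m)\pi_\pm^s+\frac1{2m}\sum_{j\le m}w_j\gamma_j,\qquad\lambda_t=(1-B_t)\pi_+^s+\frac1{2m}\sum_{j\le t}w_j\gamma_j.$$
Both $\mu_\pm$ belong to $\mathcal P_k$. By duality, $W_1(\mu_+,\mu_-)=(1-B_m)W_1(\pi_+^s,\pi_-^s)\gtrsim s$.

**One photon.** Fix a POVM and all layers other than $\gamma_t$. Let $q=q_o$ and $z=z(q,L)$. The measures $\mu_+$ and $\lambda_t$ differ by total mass $\lesssim w_{t+1}$. Together with (6), this gives
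$$\Big|\int|q|^2d(\mu_\pm-\lambda_t)\Big|\lesssim w_{t+1}\|q\|^2_{[0,L]}.$$

Lemma 6(c) and (7) give
$$\mathbb E_{\gamma_t}\Big(\int|q|^2d\lambda_t\Big)^{-1}\lesssim\frac{\|q\|_{[0,L]}^{-2}}{\max\{w_t,\tau^{2z}\}}\le\frac{\|q\|_{[0,L]}^{-2}}{w_t^{1-b}L^{2z}}.$$
When $z\ge\ell$, we have $\tau^{2z}\le w_t$, so (7) is not needed in that case.

Now use $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ and Lemma 6(a). The expected contribution of $o$ to $H^2(P'_{\mu_\pm},P'_{\lambda_t})$ is
$$\lesssim\frac{w_{t+1}^2}{w_t^{1-b}}\,L^{-2z}\|q\|_{[0,L]}^2\lesssim\delta\,\|q\|^2_{[0,1]}.$$
Summing over $o$ and applying (5), we obtain
$$\mathbb E_{\gamma_t}H^2(P_{\mu_\pm},P_{\lambda_t})\lesssim\delta. \tag{8}$$

**The transcript.** For given layers, let $\mathbb P_\pm$ be the law of the transcript under $\mu_\pm$, including the private randomness. Let $\mathbb Q$ be its law when round $t$ receives photons from $\lambda_t$ for every $t$. Replacing one round at a time gives
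$$\mathrm{TV}(\mathbb P_\pm,\mathbb Q)\le\sum_{t=1}^m\mathbb E_{\mathbb Q}\Big[\Big(\sum_{i\in\text{batch }t}H^2(P^i_{\mu_\pm},P^i_{\lambda_t})\Big)^{1/2}\Big],$$
where $P^i$ refers to the POVM chosen for photon $i$.

Average over the layers. Under $\mathbb Q$, the history before round $t$ involves only $\gamma_1,\dots,\gamma_{t-1}$. So $\gamma_t$ keeps its original law, conditionally on that history and on the other layers. Jensen's inequality and (8) give $\mathbb E\,\mathrm{TV}(\mathbb P_+,\mathbb P_-)\lesssim\sqrt{n\delta}=\sqrt c$.

For small $c$, some choice of layers therefore has total variation at most $1/2$. The worst-case error is $\gtrsim s\gtrsim n^{-(1-\theta^m)/(2\ell-1)}$, which proves (4). ∎

## Appendix E. Proofs of Section 6

For a lower bound $\kappa_1(k)\ge\kappa>0$, it suffices to find random scenes with $W_1(\mu_+,\mu_-)\gtrsim s$ and $\mathbb EH^2(P_{\mu_+},P_{\mu_-})\lesssim s^\kappa$ for every POVM. Subadditivity and the two-point bound then apply with $s$ a small multiple of $n^{-1/\kappa}$.

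### E.1 The lower bound for many sources

Let $p=\lceil3\sqrt k\rceil$, $h=\lceil\log_2k\rceil$ and $\ell=k-hp$. We prove $\kappa_1(k)\ge4\ell-6$, and may assume $\ell\ge2$. For $1\le j\le h$, draw a guard layer $\gamma_j$ at scale $L_j=s^{2^{-j}}$. Put
$$\mu_\pm=\tfrac12\pi_\pm^s+\tfrac1{2h}\textstyle\sum_j\gamma_j.$$
Take $J=2^{h+1}k$, so that the approximation error in (5) is $\lesssim L_h^{2J}=s^{4k}$. We bound the contribution of $q=q_o$ to $\mathbb EH^2(P'_{\mu_+},P'_{\mu_-})$.

**Case 1: $z(q,L_1)>4k$.** Use $(\sqrt u-\sqrt v)^2\le|u-v|$ and Lemma 6(a). The contribution is at most $\|q\|^2_{[0,L_1]}\lesssim s^{4k}\|q\|^2_{[0,1]}$.

**Case 2: $z(q,L_1)\le4k$.** Let $j$ be the largest index with $z(q,L_j)\le4k$. It does not depend on the guards. Since $8k<p^2$, Lemma 6(c) applies to $\gamma_j$. With (6), the contribution is
$$\lesssim(s/L_j)^{4\ell-2}\|q\|^2_{[0,L_j]}.$$
If $j<h$, then Lemma 6(a) at scale $L_{j+1}=\sqrt{L_j}$ gives $\|q\|^2_{[0,L_j]}\lesssim L_j^{4k}\|q\|^2_{[0,1]}$. If $j=h$, then $L_j^{4k}\ge s^4$. Either way, the contribution is $\lesssim s^{4\ell-6}\|q\|^2_{[0,1]}$.

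Summing with (5) gives $\mathbb EH^2(P_{\mu_+},P_{\mu_-})\lesssim s^{4\ell-6}$. ∎

### E.2 The lower bound $2k+1$

Take $\ell=k$ and $s\le1/2$. Let $\mu_\pm$ be $\pi^s_\pm$ shifted by a uniform $\xi\in[0,1/2]$. By the Sobolev inequality on $[0,1]$, the functions $f_o(x)=\langle a_o,\psi_x\rangle$ satisfy $\sum_o\|f_o\|^2_{C^{k+1}}\lesssim1$.

Splitting $|f_o|^2$ into the squares of its real and imaginary parts can only increase Hellinger distance. By homogeneity, it suffices to show for real $f$ with $\|f\|_{C^{k+1}}\le1$ that
$$\int_0^{1/2}\big(\|f\|_{L^2(\mu_+)}-\|f\|_{L^2(\mu_-)}\big)^2d\xi\lesssim s^{2k+1}. \tag{9}$$

Replace $f(\xi+su)$ by its Taylor polynomial $\sum_{j\le k}c_ju^j$. This changes each norm by $\lesssim s^{k+1}$. By moment matching, the two squared norms of the polynomial differ by $\lesssim|c_k|(|c_{k-1}|+|c_k|)$. The sum of the two norms is $\gtrsim\max_j|c_j|$, since the supports contain $2k>k$ points.

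Writing $g=f^{(k-2)}$ and evaluating at $\xi$, the norms of the polynomial therefore differ by
$$\lesssim s^k|g''|\,\Phi,\qquad\Phi=\min\Big\{1,\frac{s|g'|+s^2|g''|}{|g|}\Big\},$$
with $\Phi=1$ where $g=0$. It remains to prove $\int|g''|^2\Phi^2\lesssim s$.

Fix $\tau\in\{1/2,1/4,\dots\}$. Since $|g'''|\le1$, the set $\{\tau<|g''|\le2\tau\}$ is covered by $\lesssim1/\tau$ intervals on which $\tau/2\le|g''|\le3\tau$. Cut each at the zeros of $g$ and $g'$, which gives at most four pieces.

On a piece, let $v$ be the distance from $\xi$ to the endpoint where $|g|$ is smaller. Let $b$ be the minimum of $|g'|$ between these two points. The function $|g'|$ is monotone there, with slope of modulus between $\tau/2$ and $3\tau$. Hence
$$|g(\xi)|\ge bv+\tau v^2/4,\qquad|g'(\xi)|\le b+3\tau v.$$
It follows that $\Phi\lesssim\min\{1,s/v\}$, so each piece contributes $\lesssim\tau^2s$. The total is $\lesssim\sum_\tau\tau s\le s$, proving (9). ∎

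### E.3 The upper bound

Put $h=\lfloor\frac18\log_2k\rfloor$ and $p_0=h\sqrt k/(2d+32)$. When $h\ge1$, we prove
$$\kappa_1(k)\le\kappa:=4k+d+3-\min\{p_0,k^{3/4}\}.$$
This gives the claim for large $k$. Theorem 5 gives $\kappa_1(k)\le4k-2$, which covers the finitely many other $k$ after decreasing $c_d$.

**The receiver.** Use Lemma 2 with $J=4k^2+k$. Independently for each photon, draw uniformly from the finite set of choices of

- an integer $0\le e\le2k$ and multiplicities $u_1,\dots,u_e\in\{1,\dots,k\}$;
- multi-indices $\alpha,\alpha'$ of order at most $k$, and a sign.

Also draw independent uniform centres $c_0,\dots,c_e\in K$. Detect the single mode
$$Q(y)\big((y-c_0)^\alpha\pm(y-c_0)^{\alpha'}\big),\qquad Q(y)=\prod_{i=1}^e|y-c_i|^{2u_i},$$
divided by a constant that bounds the norm of every such polynomial. The outcome records the random choices and whether the port clicked.

We have $(\sqrt u-\sqrt v)^2\ge(u-v)^2/(2u+2v)$ and $(a+b)^2-(a-b)^2=4ab$. Therefore, for every choice of $e,u_1,\dots,u_e$,
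$$H^2(P_\mu,P_\nu)\gtrsim\mathbb E_c\max_{\alpha,\alpha'}\frac{\big(\int Q^2(y-c_0)^{\alpha+\alpha'}d(\tilde\mu-\tilde\nu)\big)^2}{\int Q^2\big((y-c_0)^{2\alpha}+(y-c_0)^{2\alpha'}\big)d(\tilde\mu+\tilde\nu)}, \tag{10}$$
where $0/0=0$. We claim that, for all sufficiently small $s$,
$$W_1(\mu,\nu)\ge3s\quad\Longrightarrow\quad H^2(P_\mu,P_\nu)\gtrsim s^\kappa. \tag{11}$$

**A moment that differs.** Let $\mathcal Z$ be the union of the supports of $\tilde\mu$ and $\tilde\nu$. Multiply the function from Lemma 9 by a smooth partition of unity at scale $s$, with bounded overlap. Only $\lesssim1$ pieces meet $\mathcal Z$. So there are $z_0\in\mathcal Z$ and a smooth $F$, supported within distance $s$ of $z_0$, with
$$\|F\|_{C^j}\lesssim s^{-j}\quad(j\le2k),\qquad\Big|\int F\,d(\tilde\mu-\tilde\nu)\Big|\gtrsim s.$$

Let $s^{1/4}\le\varrho\le1$. Call $z\in\mathcal Z$ *far* if $|z-z_0|>\varrho$, and let $N_0$ count the other points. Suppose $|c_0-z_0|\le s$, and $|c_i-z_0|\ge2s$ for $i\ge1$. Define
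$$R(y)=\prod_{z\text{ far}}\Big(1-\frac{\langle y-z_0,z-z_0\rangle}{|z-z_0|^2}\Big).$$

On the support of $F$, each factor of $R$ and of $Q/Q(z_0)$ is bounded above and away from zero, with $j$-th derivatives $\lesssim s^{-j}$. Hence $F/(Q^2R)$, extended by zero, has $C^j$ norm $\lesssim s^{-j}Q(z_0)^{-2}$. Interpolate it by Lemma 10 at the $N_0$ points that are not far, and multiply the interpolant by $R$.

The resulting polynomial $T$ has degree at most $2k$ and satisfies $F=Q^2T$ on $\mathcal Z$. In the variable $(y-c_0)/\varrho$, the coefficients of $R$ are $\lesssim1$ and those of $P_\iota$ are $\lesssim\varrho^{|\iota|}$. The coefficients of $T$ in this variable are therefore $\lesssim(\varrho/s)^{N_0}Q(z_0)^{-2}$.

One monomial of $T$ must account for a constant fraction of $\int F\,d(\tilde\mu-\tilde\nu)$. So for some $i\le2k$, and some $\alpha,\alpha'$ of orders $\lfloor i/2\rfloor$ and $\lceil i/2\rceil$,
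$$\Big|\int Q^2(y-c_0)^{\alpha+\alpha'}d(\tilde\mu-\tilde\nu)\Big|\gtrsim s\,(s/\varrho)^{N_0}\varrho^{\,i}\,Q(z_0)^2. \tag{12}$$

**Case 1: more than $p_0$ points lie farther than $s^{1/4}$ from $z_0$.** Take $\varrho=s^{1/4}$ and $Q=1$. Then (12) is $\gtrsim s^{2k+1-3p_0/4}$. The denominator in (10) is bounded, and the condition on $c_0$ has probability $\gtrsim s^d$. Hence $H^2\gtrsim s^{4k+d+2-3p_0/2}\ge s^\kappa$.

**Case 2: at most $p_0$ points do.** Put $\varrho_j=s^{4^{-j}}$. For each such point $z$, let $j(z)$ be the largest $j\le h$ with $|z-z_0|>\varrho_j$. Define
$$\Sigma_g=\sum_{z:\,j(z)\ge g}2^{g-j(z)},\qquad1\le g\le h.$$
Each point contributes at most $2$ to $\sum_g\Sigma_g$. So some $g$ has $\Sigma_g\le2p_0/h=\sqrt k/(d+16)$.

Take $\varrho=\varrho_g$. Give $Q$ one factor for each far point $z$, with multiplicity $u_z$ and centre $c_z$, where
$$u_z=\lceil\sqrt k\rceil\,2^{j(z)-g}\le k,\qquad|c_z-z|\le\delta_z:=\varrho^{\sqrt k\,2^{g-j(z)}}.$$
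The conditions on all the centres have probability $\gtrsim s^d\prod_z\delta_z^d$.

For small $s$, we have $\delta_z\le\varrho_{j(z)}^{\sqrt k}\le\varrho_{j(z)}/2$. Thus $|c_z-z_0|\ge\varrho_{j(z)}/2\ge2s$, and (12) applies. Also $\varrho_{j(z)}^{u_z}\ge\delta_z^2$, so $Q(z_0)^4\gtrsim\prod_z\delta_z^{16}$. By the choice of $g$,
$$\prod_z\delta_z^{d+16}=\varrho^{(d+16)\sqrt k\,\Sigma_g}\ge\varrho^k.$$

At a far point, $Q(z)^2\lesssim\delta_z^{4u_z}\le\varrho^{4k}$. Every other point is within $2\varrho$ of $c_0$. The denominator in (10) is therefore $\lesssim\varrho^{i-1}$. Using $i,N_0\le2k$, we obtain
$$H^2\gtrsim s^{d+2}(s/\varrho)^{4k}\varrho^{2k+1}\varrho^k\ge s^{4k+d+3}\varrho^{-k}\ge s^{4k+d+3-k^{3/4}}.$$
The last step uses $4^{-g}\ge k^{-1/4}$. This proves (11).

**Estimation.** Maximise the likelihood over an $(s/n)$-net of $(\mathcal P_k,W_1)$ with $\lesssim(n/s)^{k(d+1)}$ elements. Let $\mu'$ be a net point nearest to $\mu$. Click probabilities are integrals of uniformly Lipschitz functions. So the transcripts under $\mu$ and $\mu'$ are within total variation $\lesssim s$.

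Consider a net point $\nu$ with $W_1(\nu,\mu')\ge3s$. Apply Markov's inequality to the square root of the likelihood ratio. Under $\mu'$, the likelihood of $\nu$ is at least that of $\mu'$ with probability at most
$$\big(1-\tfrac12H^2(P_{\mu'},P_\nu)\big)^n\le e^{-cns^\kappa},$$
by (11). For $n=\lceil Cs^{-\kappa}\log(1/s)\rceil$ with $C$ large, these probabilities sum to at most $s$. The expected error is thus $\lesssim s$, and $\kappa_1(k)\le\kappa$. ∎
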